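\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}

\title{No Nyquist Limit: Identifying Mechanical Systems\\ at Any Frame Rate with Physical Inductive Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order Neural Ordinary Differential Equations are fitted to snapshots in the hope of recovering the motion between them. The available guarantees have two limitations: (1) the time between snapshots must be short, since oscillations can otherwise alias; (2) velocities must be measured, or else estimated from closely spaced frames. We remove both limitations for models with a mechanical energy, whose mass matrix and potential are unknown. Specifically, we prove that for a generic mechanical system on any closed configuration manifold, positions recorded at an \emph{arbitrary} fixed frame rate determine the continuous law of motion. No velocity is observed, and a competing model may explain each recording by a latent motion of any speed. Furthermore, for bounded latent speeds we bound the error of the learned law, in every $C^m$ norm, by any power below one of the position loss. Versions of this bound cover degenerate potentials and finite-range N-body systems. Additionally, if initial velocities are given, one later position identifies every smooth bounded mechanical system, however long the horizon and however small the velocities. Counterexamples show that energy conservation cannot be dropped and that the energy level required of the data is sharp.
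\end{abstract}

\section{Introduction}

Learned simulators of particles, molecules and articulated bodies are often trained on snapshots that lie hundreds or thousands of integration steps apart. \citet{liu2024} proposed SEGNO, which bridges this gap $T$ with a second-order Neural Ordinary Differential Equation (Neural ODE) and is supervised by the final position only. Their case for this design is that physical inductive biases should make the model recover the true motion between the snapshots. Behind it lies a question about mechanics itself: \textit{can two different laws of motion produce the same snapshots?}

In particular, two parts of this question have remained open. First, existing guarantees need a short gap. The error bounds stated by \citet{zhu2022} and \citet{liu2024} assume analytic fields and $T$ below a threshold. Picard's theorem gives one trajectory for each law, but it does not give one law for each data set. Indeed, harmonic oscillators with frequencies $2\pi/T$ and $4\pi/T$ have identical snapshots, and nonlinear ODEs in general are subject to a Nyquist-type limit \citep{zeng2022}. Second, these guarantees take the initial velocity as an input. Motion capture and video record only positions, and for large $T$ a finite difference need not resemble the velocity. The velocity is then a latent variable, which gives a wrong model much more freedom to fit the data.

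In this work, we show that neither restriction is needed once the model has a mechanical energy. Our main result (Theorem~\ref{thm:unique}) concerns any system whose potential has a nondegenerate global maximum. If a mechanical model reproduces its positions at times $0,T,2T,\dots$, with any latent velocities whatsoever, then the model has the true law of motion. This holds for every $T>0$ and in every dimension, without analyticity and without assuming that the model is close to the truth. A single recording may still be ambiguous, as with a filmed wheel, but the law is not. We then prove almost Lipschitz stability (Theorem~\ref{thm:stable}), and we treat the training objective of SEGNO at every horizon with no assumption on the maximum (Theorem~\ref{thm:two}). The mechanism is that motion near the top of a potential does not oscillate, and energy conservation prevents a model from pretending that it does. The law is identified there first and is then carried along trajectories to all other configurations.

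\section{Background}

\paragraph{Mechanical System}
The configuration space $M$ is a closed connected $d$-dimensional manifold or $\R^d$. A \emph{system} is a smooth Riemannian metric $G$ (the mass matrix) together with a smooth potential $V$. On $\R^d$ we require $G$, $G^{-1}$, $V$ and each of their derivatives to be bounded. In coordinates, its \emph{law} is
\begin{equation}\label{eq:law}
\ddot q=f(q,\dot q),\qquad f(q,v)=-G(q)^{-1}\partial V(q)-\Gamma(q)[v,v],
\end{equation}
where $\Gamma$ denotes the Christoffel symbols of $G$. The energy $H=\frac12|v|_G^2+V$ is conserved, solutions exist for all time, and the time reversal of a solution is a solution. We write $\Phi_t(z)=(Q_t(z),P_t(z))$ for the position and velocity at time $t$, starting from $z=(q,v)\in TM$. Unmarked norms refer to a fixed embedding of $M$ in Euclidean space, which is the identity for $\R^d$.

\paragraph{Model Class}
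A \emph{model} is a second system $(\hat G,\hat V)$ on $M$, and all its quantities carry hats. This is the form used by deep Lagrangian networks \citep{lutter2019}. It also describes SEGNO when the backbone outputs the gradient force of a smooth bounded potential. A class $\cM$ of models is \emph{bounded} if $\hat G$, $\hat G^{-1}$, $\hat V$ and each of their derivatives are bounded uniformly over $\cM$, in a fixed finite atlas. These bounds need not be small, and a single model is a bounded class. The error of the law has the form
\[
h(q,v):=\hat f(q,v)-f(q,v)=h_0(q)+h_2(q)[v,v]
\]
with tensor fields $h_0,h_2$. We let $\|\hat f-f\|_{C^m(\cK)}$ be the sum of their $C^m$ norms on $\cK\subset M$. The law is all that trajectories can reveal: for instance, $(2G,2V)$ has the same trajectories as $(G,V)$.

\section{Learning Framework}

In this section, we specify the data and the loss. Fix any $T>0$. The \emph{movie} of a state $z$ is the sequence of frames $q_k=Q_{kT}(z)$, $k\ge0$. Initial states follow a probability distribution $\nu$ with a positive continuous density on an open set $\cO\subset TM$. For each movie, the model may choose the best latent velocity from a set $\cV(z)\subset T_{q_0}M$:
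\begin{equation}\label{eq:loss}
\ell_K(z)=\min_{\hat v\in\cV(z)}\ \max_{1\le k\le K}\big|\hat Q_{kT}(q_0,\hat v)-q_k\big|,\qquad \cL_K=\int\ell_K\,d\nu .
\end{equation}
Every velocity encoder with values in $\cV$ incurs a loss of at least $\cL_K$. Our bounds therefore apply to all such encoders, including discontinuous ones. We consider four settings, where $R,\rho>0$ are arbitrary.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item \textbf{Generic potential.} $V$ has a global maximum $q_*$ with nondegenerate Hessian, $(q_*,0)\in\cO$, and $\cV(z)=\{|\hat v|\le R\}$.
\item \textbf{Arbitrary maximum.} $V$ has a global maximum $q_*$, possibly degenerate, $(q_*,0)\in\cO$, and $\cV(z)=\{|\hat v|\le R(|q_1-q_0|+|q_2-q_1|)\}$.
\item \textbf{Finite-range N-body system.} $M=\R^{3N}$ and all mass matrices are constant. The true force and all model forces vanish whenever every interparticle distance exceeds a common cutoff. The set $\cO$ contains $\{H=E\}$ for some $E>\sup V$, and $\cV(z)=\R^{3N}$.
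\item \textbf{Measured velocity.} The system is arbitrary, $\cO=\{|v|<\rho\}$, and $\cV(q,v)=\{v\}$.
\end{enumerate}
In (A)--(C) the learner sees only positions. In (A) and (B) the set $\cO$ may be arbitrarily small, and the true velocity is admissible when $\cO$ is small and $R$ is large (Appendix~\ref{app:local}). In (D), $\cL_1$ is the population version of the SEGNO loss.

\section{Identifiability Analysis}

We first ask whether an exact fit determines the law, and then how an approximate fit controls it.

\subsection{Law Uniqueness}

\begin{theorem}\label{thm:unique}
Suppose that $V$ has a nondegenerate global maximum $q_*$. Let $T>0$, and let $\cO$ be any neighborhood of $(q_*,0)$. Suppose that for every $(q,v)\in\cO$ there is some $\hat v\in T_qM$ with
\[
\hat Q_{kT}(q,\hat v)=Q_{kT}(q,v)\qquad\text{for all }k\ge1 .
\]
Then $\hat f=f$ on all of $TM$.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. No bound or regularity is imposed on $\hat v$. On a closed manifold, the hypothesis on $V$ holds for an open dense set of potentials, and this set does not depend on $T$.

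The reason that a model cannot alias is as follows. Near $q_*=0$, the true frames satisfy $q_0+q_2\approx2\cosh(T\sqrt A)\,q_1$ with $A$ positive definite. A model trajectory that explains these frames, and continues to do so under small shifts in time, has velocities at the frames satisfying $w_0+w_2\approx2\cosh(T\sqrt A)\,w_1$. Energy conservation makes the three speeds comparable, so they must all be small. The explanations that do not survive a shift in time account for a null set of movies.

Since the mass matrix is unknown, the coordinates may be unknown as well.

\begin{corollary}\label{cor:coord}
Let $M$ be closed, let $V$, $T$, $\cO$ be as in Theorem~\ref{thm:unique}, and let $\chi:M\to M'$ be a diffeomorphism. If a model on $M'$ reproduces the sequence $(\chi(q_k))_{k\ge0}$ for every initial state in $\cO$, then $\chi$ maps every true trajectory to a model trajectory. If $M$ and $M'$ are tori and both mass matrices are constant, then $\chi$ is affine.
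\end{corollary}

\subsection{Approximation Ability}

Below, the true system, $T$, $\nu$, the setting and a bounded class $\cM$ are fixed, and constants may depend on them.

\subsubsection{Bound of Acceleration}

\begin{theorem}\label{thm:stable}
In each of the settings (A), (B) and (C), for every compact $\cK\subset M$ there is a number of frames $K$ with the following property. For every $m\ge0$ and $\alpha\in(0,1)$ there is a constant $c$ such that all models in $\cM$ satisfy
\begin{equation}\label{eq:stable}
\|\hat f-f\|_{C^m(\cK)}\le c\,\cL_K^{\alpha}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. When $M$ is closed we may take $\cK=M$, so movies of one finite length determine the whole law. With a measured initial velocity, a single further frame is enough and the potential need not attain its supremum.

\begin{theorem}\label{thm:two}
In setting (D), for every system and all $T,\rho>0$, the conclusion of Theorem~\ref{thm:stable} holds with $K=1$. In particular, $\cL_1=0$ implies $\hat f=f$.
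\end{theorem}

The proof is in Appendix~\ref{app:two}. It uses least action to find a chain of observations that climbs the potential, and time reversal to recover the unobserved final velocity at the end of the chain.

\subsubsection{Bound of Trajectory}

In practice the predicted frames come from an ODE solver with step $\Delta t$. Suppose that its error at these frames is $O(\Delta t^p)$, uniformly over $\cM$ and over the admissible latent states. For constant masses and bounded latent speeds, this holds for symplectic Euler with $p=1$ and for Verlet with $p=2$. Let $\cL_K^{\Delta t}$ be the loss in Eq.~\ref{eq:loss} computed with this solver.

\begin{corollary}\label{cor:traj}
In each of the settings (A)--(D), for every compact $\mathcal Z\subset TM$ and $t_1>0$ there is $K$, equal to $1$ in (D), such that for every $\alpha\in(0,1)$,
\[
\sup_{z\in\mathcal Z,\ |t|\le t_1}|\hat Q_t(z)-Q_t(z)|\le c\,\big(\cL_K^{\Delta t}+\Delta t^p\big)^{\alpha},
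\]
with $c$ independent of $\Delta t$ and of the model in $\cM$.
\end{corollary}

The proof is in Appendix~\ref{app:traj}, and it gives the same bound for $\|\hat f-f\|_{C^m(\cK)}$. For comparison, \citet[Theorem~4.3]{liu2024} state an acceleration error of $O(\Delta t+\cL/\Delta t)$ for short horizons, with $\cL$ a supremum loss. The present bound holds at every horizon, uses the average loss, and does not deteriorate as $\Delta t\to0$.

\section{Examples}

\subsection{Articulated Bodies and N-body Systems}

\paragraph{Articulated bodies}
A planar pendulum with $N$ links has the torus $\mathbb T^N$ as configuration space, a nonconstant mass matrix, and $V=\sum_ic_i\cos\phi_i$ with $c_i>0$. The upright pose is a nondegenerate maximum. By Theorem~\ref{thm:unique}, filming its falls from near this pose determines the whole law, even if the links turn many times between consecutive frames.

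\paragraph{N-body systems}
The softened charged and gravitational potentials $\sum_{i<j}c_{ij}(|q_i-q_j|^2+a^2)^{-1/2}$, $a>0$, fall under Theorem~\ref{thm:two}. Euclidean symmetry makes every maximum degenerate, which is why we include (B) and (C). They give recovery without velocities for all smooth potentials in a periodic box and for smooth finite-range interactions in free space, respectively.

\subsection{Ablation Study}

We now remove the assumptions one at a time. The proofs are in Appendix~\ref{app:ablation}.

\begin{proposition}\label{pro:ablation}
Fix $T>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Energy of the data.} For every small $\varepsilon>0$ there is a system on a circle, with a nondegenerate global maximum, such that the model $(G,4V)$ satisfies $\hat Q_{kT}=Q_{kT}$ on $\{H<\max V-\varepsilon\}$ for all $k$. If potentials unbounded above are allowed on $\R$, this can hold at all energies.
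\item \emph{Energy conservation.} On a circle there is a nonzero force $\hat f(q)$, not a gradient, for which $\hat Q_{kT}$ coincides with free motion for all $k$ and all initial states.
\item \emph{Number of frames.} With unrestricted latent velocities, every model has $\cL_1=0$.
\item \emph{Exponent.} Theorem~\ref{thm:two} fails for $\alpha=1$, even when $m=0$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:unique} needs only energies below $\max V+\varepsilon$. By (i), $\max V$ is thus a sharp threshold, below which the law can be ambiguous even at the configurations that the data visit. By (ii), continuity and second order alone do not prevent aliasing.

\section{Related Work}

\citet{norcliffe2020} observed that continuously observed trajectories determine a second-order Neural ODE. \citet{zhu2022} bounded the error of analytic Neural ODEs for short gaps through inverse modified equations, and \citet{liu2024} built on their analysis. For general ODEs, \citet{zeng2022} derived a critical sampling period from the Koopman spectrum, and \citet{schotz2024} constructed different first-order fields whose flows agree at all sampling times. Our results show that the mechanical form in Eq.~\ref{eq:law} removes this obstruction.

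The closest work without velocities learns discrete Lagrangians from triples of positions \citep{ober2023,offen2024}. There the continuous Lagrangian is recovered as a power series in the gap. \citet{wang2026} identify scalar linear second-order laws from video, together with the coordinate up to an affine map, from continuous-time observations or with a finite-difference bias. Corollary~\ref{cor:coord} is a counterpart for nonlinear conservative systems in any dimension and at any gap.

Classical inverse problems for Newton's equation use other data, such as high-energy scattering \citep{novikov1999}, boundary measurements for simple systems \citep{munoz2023}, or one continuous trajectory in an analytic potential \citep{rudnev2006}. The quantum initial-to-final-state problem \citep{canizares2025} is analogous to setting (D), but the whole final state is observed there. Two classical ideas influenced our proofs. One is that a flow commuting with a map is rigid near a hyperbolic fixed point \citep{kopell1970}. The other is that repeated differencing forces solutions of certain functional equations to be polynomials \citep{frechet1909}.

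\section{Conclusion}

In this work, we proved that sampled positions determine a generic mechanical law at every frame rate, with almost Lipschitz stability, and that the position loss of SEGNO identifies conservative models at every horizon. The constants and the number of frames are not explicit, and they depend on the system and on $T$. Natural next questions are (1) whether Theorem~\ref{thm:unique} holds for degenerate maxima without the speed restriction in (B); (2) whether three frames suffice for generic systems; and (3) how to treat singular potentials and friction.

\appendix

\section{Proofs}

\subsection{Notation and Two Lemmas}\label{app:prelim}

Let $X=v\cdot\partial_q+f\cdot\partial_v$ be the generator of the flow. Differentiating $Q_t\circ\Phi_s=Q_{t+s}$ at $s=0$ gives, in charts,
\begin{equation}\label{eq:shift}
P_t=XQ_t,\qquad f\circ\Phi_t=X^2Q_t .
\end{equation}
We write $F(q,v)=(q,Q_T(q,v))$ for the map from a state to its first two frames. Enlarging $\cM$, we assume that it is closed under $C^\infty_{\rm loc}$ limits, so every sequence in $\cM$ has a convergent subsequence.

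We work with a convergent sequence of models in $\cM$ whose losses satisfy $\cL_K\le\delta_n$, where $0<\delta_n\to0$. The index $n$ is usually suppressed. For a sequence of smooth functions $u$ on an open set, $u\approx0$ means from now on that $u=O(\delta^\alpha)$ in $C^m$ on each compact subset, for all $m$ and all $\alpha<1$. A point $y\in M$ is \emph{recovered} if $h_0\approx0$ and $h_2\approx0$ near $y$. Since $h$ is polynomial in $v$, this holds as soon as $h\approx0$ near one state $(y,v)$.

To prove Eq.~\ref{eq:stable}, it suffices to show that every point of $\cK$ is recovered along every such sequence. Indeed, if Eq.~\ref{eq:stable} failed for some $m$ and $\alpha$, there would be a convergent sequence with $a_n:=\|h\|_{C^m(\cK)}>n\cL_K^\alpha$. The numbers $a_n$ are bounded, so we may take $\delta_n=(a_n/n)^{1/\alpha}$. Compactness of $\cK$ then gives $a_n=O(\delta_n^\alpha)=O(a_n/n)$, which is impossible.

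\begin{lemma}\label{lem:upgrade}
Let $u$ be a sequence bounded in $C^\infty_{\rm loc}$ on an open subset of $\R^{2d}$. Suppose that for each $\alpha\in(0,1)$ there is $\beta>0$ such that, on each compact set, $|u|=O(\delta^\alpha)$ outside a set of measure $O(\delta^\beta)$. Then $u\approx0$.
\end{lemma}

\begin{proof}
Take $0<\gamma<\beta/2d$ and a ball of radius $\delta^\gamma$ centered in a given compact set. For large $n$, the bound on $u$ holds on at least half of the ball. On this ball, $u$ differs by $O(\delta)$ from its Taylor polynomial of a fixed degree $J\ge\max(m,1/\gamma)$. A polynomial of degree at most $J$ that is bounded by $1$ on half of the unit ball, in measure, has coefficients bounded in terms of $J$ and $d$ \citep{brudnyi1973}. Rescaling gives $|D^mu|=O(\delta^{\alpha-m\gamma})$ at the center. Now choose $\alpha$ close to $1$ and then $\gamma$ small.
\end{proof}

In particular, for sequences bounded in $C^\infty_{\rm loc}$ the relation $\approx$ can be checked in the supremum norm.

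\begin{lemma}[Transport]\label{lem:transport}
Fix $t$ and $z_0=(q,v)$. If $q$ is recovered and $\hat Q_t\approx Q_t$ near $z_0$, then $Q_t(z_0)$ is recovered.
\end{lemma}

\begin{proof}
We have $\hat X\approx X$ near $z_0$. By Eq.~\ref{eq:shift}, $\hat\Phi_t\approx\Phi_t$ and $\hat f\circ\hat\Phi_t\approx f\circ\Phi_t$ there. Hence $h\circ\Phi_t\approx0$ near $z_0$. As $\Phi_t$ is a fixed diffeomorphism, $h\approx0$ near $\Phi_t(z_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

We first prove a local inequality for three frames. We then exclude fast latent motions and identify the linear part of the model, so that the inequality applies near $q_*$. Finally, we transport the result to $\cK$.

For a diagonal matrix $A\ge0$, put $\sS_t=\sinh(t\sqrt A)/\sqrt A$ and $\sC=\cosh(T\sqrt A)$, both defined by power series in $A$. Then $\sS_t>0$ for $t>0$, and $\sC\ge I$. By variation of constants, every solution of $\ddot q=Aq+b(t)$ satisfies
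\begin{equation}\label{eq:duhamel}
q(T)+q(-T)-2\sC q(0)=\int_{-T}^T\sS_{T-|t|}\,b(t)\,dt .
\end{equation}

\subsubsection{A Three-Frame Inequality}

Let $\mathcal D\subset\R^d\times\R^d$ be the product of two closed unit balls. Let $L_t(x,y)$ be the state at time $t$ of the solution of $\ddot q=Aq$ with $q(-T)=x$ and $q(0)=y$. Each $L_t$ is a linear isomorphism. Fix $R_0\ge2$ such that $L_t(2\mathcal D)\subset R_0\mathcal D$ for $|t|\le T$.

Call a smooth law $f=Aq+b(q,v)$ \emph{$\eta$-linear} if it is a polynomial of degree at most two in $v$ and $\|b\|_{C^{10}(R_0\mathcal D)}\le\eta$. For small $\eta$, the implicit function theorem gives a unique nearby solution $Z_t(x,y)$ of the same boundary value problem for $f$, and $Z_t=L_t+O(\eta)$ in $C^{10}(\mathcal D)$ for $|t|\le T$. Its position at time $T$ is the \emph{next-frame map}
\[
\mathcal N(x,y)=2\sC y-x+O(\eta)\qquad\text{in }C^{10}(\mathcal D).
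\]

\begin{lemma}\label{lem:three}
There are $\eta,c>0$, depending only on $A$ and $T$, such that any two $\eta$-linear laws satisfy
\[
\|\hat f-f\|_{C^8(\mathcal D)}\le c\,\|\hat{\mathcal N}-\mathcal N\|_{C^{10}(\mathcal D)}.
\]
\end{lemma}

\begin{proof}
Put $h=\hat f-f$, $\mu=\|h\|_{C^8(\mathcal D)}$, $e=\|\hat{\mathcal N}-\mathcal N\|_{C^{10}(\mathcal D)}$ and $\zeta=\eta\mu+e$. We show that $\mu=O(\zeta)$, with constants depending only on $A$ and $T$. The lemma then follows by taking $\eta$ small. Since $h$ is polynomial in $v$, its $C^8$ norm on $\{|q|\le1,\ |v|\le R_0\}$ is $O(\mu)$.

\emph{Step 1: comparison of the first segments.}
Let $\Omega=\frac34\mathcal D$. Along solutions of $\ddot q=Aq$, the function $|q|^2$ is convex. Hence, for $(x,y)\in\Omega$ and small $\eta$, the solutions for all the laws $f+sh$, $s\in[0,1]$, satisfy $|q(t)|\le1$ on $[-T,0]$. The derivative of such a solution in $s$ solves a linear equation with zero boundary positions. Its source is $h$ along the solution, and its coefficients are $O(\eta)$-close in $C^8(\Omega)$ to those of $\ddot\xi=A\xi$. The latter Dirichlet problem is invertible. Integrating in $s$, we obtain
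\begin{equation}\label{eq:segment}
\hat Z_t-Z_t=O(\mu)\quad\text{in }C^8(\Omega),\qquad -T\le t\le0 .
\end{equation}

\emph{Step 2: a functional equation.}
Write $Z_{-T}=(x,u)$, $Z_0=(y,p)$ and $Z_T=(\mathcal N,w)$. The law is autonomous, so $q(t+T)=\mathcal N(q(t-T),q(t))$ for small $t$. Differentiating once and twice gives
\begin{equation}\label{eq:slide}
w=D\mathcal N[u,p],\qquad
f(Z_T)=D\mathcal N[f(Z_{-T}),f(Z_0)]+D^2\mathcal N[(u,p),(u,p)],
\end{equation}
and the same identities hold with hats. All estimates in this step are in $C^8(\Omega)$. The first identity and Eq.~\ref{eq:segment} give $\hat Z_T-Z_T=O(\mu+e)$. At $t=-T,0,T$, the positions of $\hat Z_t$ and $Z_t$ differ by $O(e)$. Since $\hat f=Aq+\hat b$ with $\hat b=O(\eta)$ in $C^{10}$, it follows that
\[
\hat f(\hat Z_t)-f(Z_t)=h(Z_t)+O(\zeta),\qquad t=-T,0,T .
\]
Subtract the second identity in Eq.~\ref{eq:slide} from its hatted version, and use $D\mathcal N=(-I,2\sC)+O(\eta)$ and $D^2\mathcal N=O(\eta)$. This yields
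\begin{equation}\label{eq:functional}
h\circ Z_T+h\circ Z_{-T}-2\sC\,h\circ Z_0=O(\zeta)\qquad\text{in }C^8(\Omega).
\end{equation}

\emph{Step 3: $h$ is almost a polynomial.}
Fix a point of $\Omega$ at which $|\mathcal N|\le1$. For $t=-T,0,T$, the chain rule gives $D^8(h\circ Z_t)=B_t+O(\eta\mu)$ at this point, where $B_t$ is the symmetric $8$-linear form $D^8h(Z_t)[L_t\cdot,\dots,L_t\cdot]$. Consider the subspaces
\[
W_{-T}=\{x=0\},\qquad W_0=\{y=0\},\qquad W_T=\{x=2\sC y\}.
\]
Any two of them are complementary, and $L_t$ maps $W_t$ to the velocity directions. Since $\partial_v^3h=0$, the form $B_t$ vanishes whenever three of its arguments lie in $W_t$. By Eq.~\ref{eq:functional}, $B_T=O(\zeta)$ on bounded arguments of which three lie in $W_{-T}$ and three lie in $W_0$.

We claim that $B_T=O(\zeta)$ on all bounded arguments, and use downward induction on the number $j$ of arguments in $W_T$. For $j\ge3$ the value is zero. For $j\le2$ there are at least six other arguments. Split three of them along $W_{-T}\oplus W_T$ and three more along $W_0\oplus W_T$. One term of the expansion has three arguments in each of $W_{-T}$ and $W_0$. Every other term has more than $j$ arguments in $W_T$. This proves the claim, so $D^8h=O(\zeta)$ on $Z_T(\Omega)\cap\{|q|\le1\}$.

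For small $\eta$, $Z_T(\Omega)$ contains $L_T(\frac58\mathcal D)$. Given $|q|\le1$, take any $|x|\le\frac14$ and put $y=(2\sC)^{-1}(q+x)$, so that $|y|\le\frac58$. The states $L_T(x,y)$ have position $q$, and their velocities fill a ball of fixed radius. Each entry of $D^8h(q,\cdot)$ is a polynomial of degree at most two, so $D^8h=O(\zeta)$ on all of $\mathcal D$. By Taylor's theorem,
\begin{equation}\label{eq:poly}
h=\Pi+O(\zeta)\quad\text{in }C^8(\mathcal D)
\end{equation}
for a polynomial $\Pi(q,v)$ of degree at most $7$.

\emph{Step 4: the polynomial is small.}
Restrict $(x,y)$ to a fixed small ball, so that $L_t$, $Z_t$ and $\hat Z_t$ lie in $\mathcal D$ for $|t|\le T$. Gr\"onwall's inequality extends $|\hat Z_t-Z_t|=O(\mu)$ to $[0,T]$. Therefore
\[
\hat b(\hat Z_t)-b(Z_t)=h(Z_t)+O(\eta\mu)=\Pi(L_t)+O(\zeta).
\]
Let $X_0=v\cdot\partial_q+Aq\cdot\partial_v$ act on polynomials of degree at most $7$, so that $\Pi\circ L_t=(e^{tX_0}\Pi)\circ L_0$. Subtracting Eq.~\ref{eq:duhamel} for the two laws shows that, for each component $i$,
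\[
\Big(\int_{-T}^T(\sS_{T-|t|})_{ii}\,e^{tX_0}\,dt\Big)\Pi_i=O(\zeta)
\]
on a fixed ball, and hence in any norm on this space of polynomials. The eigenvalues $\lambda$ of $X_0$ are sums of numbers $\pm\sqrt{A_{jj}}$, so they are real. The operator in parentheses thus has the positive eigenvalues $\int_{-T}^T(\sS_{T-|t|})_{ii}e^{t\lambda}dt$ and is invertible. Hence $\Pi=O(\zeta)$, and Eq.~\ref{eq:poly} gives $\mu=O(\zeta)$.
\end{proof}

\subsubsection{Latent Motions near the Maximum}\label{app:local}

Consider (A) or (B). Choose a chart with $q_*=0$ and $G(0)=I$, in which $A=-D^2V(0)\ge0$ is diagonal. Near $q_*$ we use the norm of this chart, which only changes constants. We have $f(z)=Aq+O(|z|^2)$. Since $\partial_vQ_T(0)=\sS_T$ is invertible, $F$ is a diffeomorphism near $0$, and
\[
\mathcal N=Q_{2T}\circ F^{-1},\qquad \mathcal N(x,y)=2\sC y-x+O(|x|^2+|y|^2).
\]

We first check that the true velocity is admissible in (B). By Eq.~\ref{eq:shift}, $(q_1-q_0,\,q_2-q_1)=\Lambda(z)X(z)$ for a continuous matrix $\Lambda(z)$ with $\Lambda(0)=DF(0)\int_0^Te^{tDX(0)}dt$. This matrix is invertible because $DX(0)$ has real spectrum. Thus $|v|\le|X(z)|=O(|q_1-q_0|+|q_2-q_1|)$ near $0$.

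For a model state $\hat z=(q,\hat v)$ whose first three frames lie near $0$, define the \emph{defect}
\[
\Xi(\hat z)=\hat Q_{2T}(\hat z)-\mathcal N(\hat F(\hat z)).
\]
The model trajectory may leave the chart between frames. Let $w_0,w_1,w_2$ be its velocities at the three frames. If these frames lie within distance $r$ of $0$, conservation of the model energy gives
\begin{equation}\label{eq:speeds}
|w_i|\le\kappa|w_j|+O(\sqrt r),\qquad i,j\in\{0,1,2\},
\end{equation}
where $\kappa\ge1$ and the implied constant depend on $\cM$ but not on $T$. A movie with gap $T$ contains a movie with gap $jT$, and the loss with $K$ frames at gap $jT$ is at most the loss with $jK$ frames at gap $T$. In (A) we have $A>0$, so we may replace $T$ by a multiple. \emph{We assume from now on that $\sC\ge(\kappa+1)I$ in (A).}

Say that $(q,\hat v)$ is a \emph{$\sigma$-explanation} of $z=(q,v)$ if its model frames at times $T$ and $2T$ are within $\sigma$ of the true frames of $z$.

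\begin{lemma}\label{lem:fast}
Assume (A). For every $\varepsilon>0$ there is a ball $\mathcal B$ around the state $0$ with the following property. For every $R'$ and all small $\sigma\ge0$, the set of $z\in\mathcal B$ that have a $\sigma$-explanation with $\varepsilon\le|\hat v|\le R'$ has measure $O(\sigma)$, uniformly over $\cM$. The ball $\mathcal B$ does not depend on $R'$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:shift}, $\hat X\Xi=w_2-D\mathcal N[w_0,w_1]$. If the three frames lie within a small distance $r$ of $0$, Eq.~\ref{eq:speeds} gives
\[
|\hat X\Xi|\ge\big(2(\kappa+1)-2\kappa-O(r)\big)|w_1|-O(\sqrt r)\ge|\hat v|/\kappa-O(\sqrt r).
\]
Fix $r$ so that this is at least $\varepsilon/2\kappa$ when $|\hat v|\ge\varepsilon$. Choose $\mathcal B$ so that the first three true frames lie within $r/4$ of $0$.

Let $\sigma>0$ be small, and let $\Sigma$ be the set of all the explanations in question. It is bounded, and $\Xi$ is defined with bounded second derivatives on a neighborhood of $\Sigma$ of fixed size. On $\Sigma$ we have $\Xi=O(\sigma)$, and $|D\Xi|$ is bounded below because $\hat X$ is bounded. The $\sigma$-neighborhood of $\Sigma$ is therefore covered by a bounded number of cubes, on each of which some partial derivative of some component of $\Xi$ is bounded away from zero. Since $\Xi=O(\sigma)$ on this neighborhood, it has measure $O(\sigma)$ by Fubini's theorem. Taking a maximal $\sigma$-separated subset, we cover $\Sigma$ by $O(\sigma^{1-2d})$ balls of radius $\sigma$.

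A state explained by $\hat z$ equals $F^{-1}(\hat F(\hat z))+O(\sigma)$, and $F^{-1}\circ\hat F$ is uniformly Lipschitz on these balls. The explained states are thus covered by $O(\sigma^{1-2d})$ balls of radius $O(\sigma)$. The case $\sigma=0$ follows by letting $\sigma\to0$.
\end{proof}

\begin{lemma}\label{lem:linear}
Assume (A) or (B). If a model in $\cM$ has $\ell_2=0$ near $0$, then $\hat f(z)=Aq+O(|z|^2)$.
\end{lemma}

\begin{proof}
There are states $z\to0$ with exact explanations $\hat z\to0$. This follows from Lemma~\ref{lem:fast} in (A), and from $|\hat z|=O(|z|)$ in (B). By continuity, the model trajectory from the state $0$ has position $0$ at times $T$ and $2T$. By energy conservation, it is at rest at those times. In particular, $\Xi$ is defined near $0$.

Once we know that $\hat f(0)=0$, the linearized model is $\ddot q=\hat Aq$ with $\hat A=-\hat G(0)^{-1}D^2\hat V(0)$. Define $\hat\sC$ and $\hat\sS_T$ from $\hat A$ by the same power series as before. Then
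\begin{equation}\label{eq:defect}
\Xi(\hat z)=2(\hat\sC-\sC)\hat Q_T(\hat z)+O(|\hat z|^2).
\end{equation}
In each setting, we show that $\hat f(0)=0$, that $\hat\sC=\sC$, and that $\hat\sS_T$ is invertible.

In (A), fix a small neighborhood of $0$. By Lemma~\ref{lem:fast}, almost every $z$ close enough to $0$ equals $F^{-1}(\hat F(\hat z))$ for a zero $\hat z$ of $\Xi$ in this neighborhood. Smooth maps of $\R^{2d}$ send null sets to null sets, so $\{\Xi=0\}$ has positive measure in every neighborhood of $0$. All derivatives of a smooth function vanish almost everywhere on its zero set. By continuity, all derivatives of $\Xi$ vanish at $0$. Since $w_0=w_1=w_2=0$ there,
\[
0=\hat X^2\Xi(0)=2(I-\sC)\hat f(0).
\]
As $\sC>I$, we get $\hat f(0)=0$. Next, $D\Xi(0)=0$ and $D\hat Q_T(0)$ is onto, so Eq.~\ref{eq:defect} gives $\hat\sC=\sC$. The identity $\hat A\hat\sS_T^2=\hat\sC^2-I$ shows that $\hat\sS_T$ is invertible.

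In (B), an exact explanation of $(0,v)$ has $|\hat v|=O(|v|)$, so $\sS_Tv=\partial_v\hat Q_T(0)\hat v+O(|v|^2)$. A covector annihilating the range of $\partial_v\hat Q_T(0)$ must then annihilate the range of $\sS_T$. Hence $\partial_v\hat Q_T(0)$ is invertible. By Eq.~\ref{eq:shift}, $0=\hat P_T(0)=\partial_v\hat Q_T(0)\hat f(0)$. Thus $\hat f(0)=0$, and $\hat\sS_T=\partial_v\hat Q_T(0)$ is invertible. Eq.~\ref{eq:defect} gives $(\hat\sC-\sC)Q_T(z)=O(|z|^2)$ for all small $z$, so $\hat\sC=\sC$.

Finally, $\hat A$ is self-adjoint for $\hat G(0)$, so it is diagonalizable with real spectrum. A negative eigenvalue $-\omega^2$ would give $\cos\omega T\ge1$, hence $\sin\omega T=0$, and $\hat\sS_T$ would be singular. So the spectrum of $\hat A$ lies in $[0,\infty)$, where $\lambda\mapsto\cosh(T\sqrt\lambda)$ is injective. Therefore $\hat\sC=\sC$ implies $\hat A=A$.
\end{proof}

\subsubsection{Local Recovery}

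\begin{lemma}\label{lem:seed}
In each of (A), (B) and (C), there are a point $q_*$, an energy $E>\sup V$ and an open set $U\subset\cO$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Phi_s(q_*,v)\in U$ whenever $H(q_*,v)=E$ and $0\le s\le T$;
\item for every $K\ge2$ and every sequence as in Appendix~\ref{app:prelim}, we have $h\approx0$ on $U$ and $\hat Q_{kT}\approx Q_{kT}$ on $U$ for $0\le k\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider (A) or (B). A radius is called \emph{fixed} if it depends neither on the sequence nor on $K$. By Fatou's lemma, the limit model has $\ell_2=0$ almost everywhere on $\cO$. The set $\{\ell_2=0\}$ is closed, because $\cV$ is locally bounded and has a closed graph. So Lemma~\ref{lem:linear} applies to the limit model, and
\begin{equation}\label{eq:jet}
\hat f(0)\to0,\qquad D\hat f(0)\to Df(0),\qquad \hat F(0)\to0,\qquad D\hat F(0)\to DF(0).
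\end{equation}
Higher derivatives are bounded uniformly over $\cM$. Hence there is a fixed $\varepsilon>0$ such that, for large $n$, $\hat F$ is a uniformly bi-Lipschitz diffeomorphism on $\{|q|,|v|<\varepsilon\}$ whose image contains a fixed ball around $0$. Using this inverse, put $\hat{\mathcal N}=\hat Q_{2T}\circ\hat F^{-1}$.

Fix $\alpha\in(0,1)$. Call $z$ \emph{good} if $\ell_K(z)\le\delta^\alpha$ and a minimizing latent state $\hat z=(q,\hat v)$ has $|\hat v|<\varepsilon$. In a small fixed ball $\mathcal B$ around $0$, the states that are not good have measure $O(\delta^{1-\alpha}+\delta^\alpha)$. This follows from Markov's inequality, together with Lemma~\ref{lem:fast} in (A) and the bound $|\hat v|=O(|z|)$ in (B). For good $z\in\mathcal B$,
\[
\hat{\mathcal N}(F(z))=\hat{\mathcal N}(\hat F(\hat z))+O(\delta^\alpha)=\hat Q_{2T}(\hat z)+O(\delta^\alpha)=\mathcal N(F(z))+O(\delta^\alpha).
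\]
By Lemma~\ref{lem:upgrade}, $\hat{\mathcal N}\approx\mathcal N$ on $F(\mathcal B)$.

By Eq.~\ref{eq:jet}, the rescaled laws $r^{-1}f(rq,rv)$ and $r^{-1}\hat f(rq,rv)$ differ from $Aq$ by $O(r)+o(1)$ in $C^{10}(R_0\mathcal D)$ as $n\to\infty$. For a small fixed $r$ and large $n$ they satisfy the hypothesis of Lemma~\ref{lem:three}. By the injectivity of $F$ and $\hat F$, their next-frame maps are the rescalings of $\mathcal N$ and $\hat{\mathcal N}$. Hence every point with $|q|<r$ is recovered.

Choose a fixed ball $U\subset\mathcal B$ around $0$ so small that, for large $n$, true and model trajectories starting in $U$ stay in $\{|q|,|v|<r/2\}$ up to time $T$. By Gr\"onwall's inequality, $\hat F-F=O(\delta^\alpha)$ on $U$. For good $z\in U$ we obtain $\hat F(\hat z)=\hat F(z)+O(\delta^\alpha)$, and hence $\hat z=z+O(\delta^\alpha)$. It follows that $\hat Q_{kT}(z)=Q_{kT}(z)+O(\delta^\alpha)$ for $k\le K$, and Lemma~\ref{lem:upgrade} gives (ii). Since $(q_*,0)$ is an equilibrium, (i) holds for $E$ close enough to $\max V$.

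Consider (C), with the given $E$. Speeds at this energy are bounded, so there is $R_1$ such that $U=\cO\cap\{|q-q_*|,|v|<R_1\}$ satisfies (i) for any choice of $q_*$. All accelerations are bounded by some constant $a$, so on $[0,T]$ every true or model trajectory stays within $aT^2$ of its chord. Thus, if $z\in U$ and $\ell_K(z)\le1$, both the true trajectory and a minimizing latent trajectory stay within a distance $R_2\ge R_1$ of $q_*$ on $[0,T]$, with $R_2$ independent of $q_*$. Choose $q_*$ with particles so far apart that all forces vanish on this ball. Then $h=0$ on $U$, both trajectories are straight, and $|\hat v-v|\le\ell_K(z)/T$. Markov's inequality and Lemma~\ref{lem:upgrade} give (ii) as before.
\end{proof}

\subsubsection{Global Recovery}

Take $q_*$, $E$ and $U$ from Lemma~\ref{lem:seed}. The Jacobi metric $2(E-V)G$ is complete, so every $y\in\cK$ is joined to $q_*$ by a minimizing geodesic. By the Maupertuis principle \citep{arnold1989}, a reparametrization of this geodesic is a true trajectory of energy $E$ from some state $(q_*,v)$ to $y$. Its Jacobi length is $\int2(E-V)\,dt$. Since $E>\sup V$, its duration $t$ is at most a constant $t_{\cK}$ that does not depend on $y\in\cK$.

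Fix an integer $K\ge\max(2,t_{\cK}/T)$, which does not depend on the sequence of models. Write $t=s+kT$ with $0\le s<T$ and $k\le K$, and put $z_0=\Phi_s(q_*,v)\in U$. By Lemmas~\ref{lem:seed} and~\ref{lem:transport}, the point $y=Q_{kT}(z_0)$ is recovered. This proves Theorem~\ref{thm:stable}. \qed

\subsection{Proof of Theorem~\ref{thm:unique} and Corollary~\ref{cor:coord}}\label{app:unique}

Let $\cM$ consist of the given model, and replace $T$ by a multiple as in Appendix~\ref{app:local}. Apply Lemma~\ref{lem:fast} with $\varepsilon=1$, $\sigma=0$ and $R'=2,3,\dots$. On a ball $\mathcal B\subset\cO$, the states that have an exact explanation of speed at least $1$ form a countable union of null sets. So for almost every $z\in\mathcal B$, the latent velocity in the hypothesis has speed below $1$. We are then in setting (A), with $\nu$ uniform on $\mathcal B$ and a suitable $R$, and $\cL_K=0$ for all $K$. Theorem~\ref{thm:stable} gives $\hat f=f$ on every compact set.

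For the corollary, pull the model back by $\chi$ and apply the theorem. The pull-back of a constant metric has Christoffel symbols $(D\chi)^{-1}D^2\chi$. If the true mass matrix is constant, these vanish, so $D^2\chi=0$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Take a sequence as in Appendix~\ref{app:prelim}. Markov's inequality and Lemma~\ref{lem:upgrade} give $\hat Q_T\approx Q_T$ on $\cO$. We show that an arbitrary point $y_0$ is recovered.

\subsubsection{Climbing by Least Action}

This part concerns only the true system. Given $y_j$, minimize $\int_0^T(\frac12|\dot\gamma|_G^2-V(\gamma))\,dt$ over curves with $\gamma(T)=y_j$ and a free starting point. A minimizer exists by the direct method, since $G$ is complete and $V$ is bounded. It is a true trajectory and satisfies the natural boundary condition $\dot\gamma(0)=0$. Let $y_{j+1}=\gamma(0)$, and write $z_j=(y_j,0)$. Then
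\[
y_j=Q_T(z_{j+1}),\qquad V(y_{j+1})-V(y_j)=\tfrac12|P_T(z_{j+1})|_G^2 .
\]
As $V$ is bounded, $P_T(z_j)\to0$.

Pass to a subsequence of indices along which $y_j$ converges. On $\R^d$, we instead translate $y_j$ to the origin and let the translated systems converge in $C^\infty_{\rm loc}$. The minimizers starting at $y_j$ converge to a trajectory of the limit system that starts and ends at rest. Its second variation $\mathcal I$ is nonnegative on vector fields that vanish at time $T$.

At the initial state of this trajectory, $\partial_vQ_T$ is invertible. Otherwise there would be a nonzero Jacobi field $J$ with $J(0)=J(T)=0$. Then $\mathcal I(J,J)=0$, so $J$ lies in the kernel of the nonnegative form $\mathcal I$. Integration by parts gives $0=\mathcal I(J,\xi)=-\langle\nabla_tJ(0),\xi(0)\rangle_G$ for all $\xi$ with $\xi(T)=0$. Hence $\nabla_tJ(0)=0$ and $J=0$, a contradiction. Now Eq.~\ref{eq:shift} gives $0=P_T=\partial_vQ_T\,f$ at this state, so it is an equilibrium.

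Consequently there is $r>0$ such that, for large $j$ in the subsequence, the closed ball $\mathcal B_j$ of radius $r$ around $z_j$ lies in $\cO$, and $F$ is a bi-Lipschitz diffeomorphism on $\mathcal B_j$. Moreover, $|\Phi_T(z_j)-z_j|\to0$ along the subsequence.

\subsubsection{Recovering the Final Velocity}

Let $\varepsilon>0$ be small, and fix such an index $j$ with $|\Phi_T(z_j)-z_j|<\varepsilon$. For $z=(q,v)$ within $\varepsilon$ of $z_j$, consider the reversed final states
\[
z'=(Q_T(z),-P_T(z)),\qquad \hat z'=(\hat Q_T(z),-\hat P_T(z)).
\]
For large $n$, $\hat Q_T(z)$ is within $O(\varepsilon)$ of $q$. Conservation of the model energy then gives $|\hat P_T(z)|=O(\sqrt\varepsilon)$. The constants do not depend on $j$ or on the model. So if $\varepsilon$ is small enough, both $z'$ and $\hat z'$ lie in $\mathcal B_j$. By time reversal,
\[
F(z')=(Q_T(z),q),\qquad \hat F(\hat z')=(\hat Q_T(z),q).
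\]
Since $\hat F\approx F$ on $\cO$, we get $F(\hat z')-F(z')=O(\delta^\alpha)$ for every $\alpha<1$. Hence $\hat z'-z'=O(\delta^\alpha)$, and $\hat P_T\approx P_T$ near $z_j$. On the other hand, Eq.~\ref{eq:shift} gives
\[
\hat P_T=\hat X\hat Q_T\approx\hat XQ_T=P_T+\partial_vQ_T\,h .
\]
As $\partial_vQ_T$ is invertible near $z_j$, the point $y_j$ is recovered. Applying Lemma~\ref{lem:transport} at $z_j,z_{j-1},\dots,z_1$ in turn shows that $y_0$ is recovered. \qed

\subsection{Proof of Corollary~\ref{cor:traj}}\label{app:traj}

By energy conservation, all true and model trajectories from $\mathcal Z$ stay in one compact subset of $TM$ for $|t|\le t_1$. Let $\cK$ be its projection to $M$. Gr\"onwall's inequality bounds the trajectory error by a constant times $\|\hat f-f\|_{C^0(\cK)}$. The assumption on the solver gives $\cL_K\le\cL_K^{\Delta t}+O(\Delta t^p)$. Now apply Theorem~\ref{thm:stable} or Theorem~\ref{thm:two}. \qed

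\subsection{Proof of Proposition~\ref{pro:ablation}}\label{app:ablation}

(i) Take unit mass on $\R/4\mathbb Z$ and $\omega=2\pi/T$. Let $V=\omega^2q^2/2$ on $[-1,1]$. Extend it smoothly to the rest of the circle, with values in $(\omega^2/2,\,\omega^2/2+\varepsilon]$ and a nondegenerate global maximum. If $H<\max V-\varepsilon$, then $H<\omega^2/2$, and the model energy is at most $4H<2\omega^2$. Both trajectories therefore stay in $[-1,1]$. They are harmonic with periods $T$ and $T/2$, so all frames of both equal the initial position. On $\R$, take $V=\omega^2q^2/2$ everywhere.

(ii) On $\R/\mathbb Z$, the force $\hat f=2/T^2$ gives $\hat Q_{kT}(q,v)=q+kTv+k^2\equiv q+kTv$.

(iii) A minimizer of the model action with endpoints $q_0$ and $q_1$ is a model trajectory joining them in time $T$.

(iv) On $\R/\mathbb Z$, take $f=0$ and the conservative force $\hat f=a\cos(2\pi jq)$. As $a\to0$,
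\[
\hat Q_T-Q_T=a\int_0^T(T-t)\cos\big(2\pi j(q+tv)\big)\,dt+O_j(a^2),
\]
uniformly in $(q,v)$. The integral is bounded, and for $v\ne0$ it tends to zero as $j\to\infty$. Choose $a=a_j>0$ decreasing fast enough. The models then form a bounded class, and $\cL_1/\|\hat f-f\|_{C^0}\to0$ by dominated convergence. \qed

\end{document}
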